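# The Output Dimension Needed for Quantum Advantage in Locally Private Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric testing of $v$ smoothed point mass distributions when all data providers use the same quantum locally differentially private mechanism. We ask how large its output dimension must be, and show that the answer changes order exactly at the optimal classical error exponent. In the high-privacy limit, achieving $r$ times the classical optimum takes dimension $\Theta(\sqrt{\log v})$ for fixed $0<r<1$, and $\Theta(\log v)$ for fixed $1<r<2$. Merely matching the classical optimum takes dimension $\Omega(\log v/\log\log v)$, while dimension $14\log v$ gives a strict advantage for large $v$. For unsmoothed point masses, we prove the same transition from $\sqrt{\log v}$ to $\log v$ at every fixed privacy level. The lower bounds rest on a Plotkin bound for noncommuting matrices, which we prove by optimal transport between Gaussian mixtures.

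## I. Introduction

Local differential privacy (LDP) protects a data provider by randomizing its data before release [2]. The resulting loss of accuracy is described by the privacy-utility trade-off (PUT). For classical mechanisms, much is known both about the optimal PUT [3] and about how small the output of a good mechanism can be [4].

Under quantum LDP (QLDP), a provider may release a quantum state instead. This does not help for binary data [5]. Nam, Park, Lee, and Bae [1] showed that it does help in symmetric testing on alphabets of size $3\le v\le9$ at high privacy. Their mechanism depolarizes symmetric informationally complete (SIC) states in dimension $\lceil\sqrt v\rceil$. Yoshida [6] then determined the high-privacy optimum for every $v$. Its ratio to the classical optimum tends to $2$, and it is attained by isoclinic mechanisms of dimension exponential in $v$. Jung, Nam, and Lee [7] obtained a ratio tending to $3/2$ from one entangled qubit pair and one bit, using shared randomness in symmetric testing.

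These works leave open how far the dimension can be reduced without losing the advantage. A volume argument gives only $\Omega(\sqrt{\log v})$, because states in dimension $d$ have about $d^2$ parameters. We show that this bound is attained below the classical optimum and fails above it. Beating the classical optimum by a fixed factor takes dimension of order $\log v$. This order then suffices for every fixed target below the large-alphabet quantum optimum. The results hold for all smoothing parameters in the high-privacy limit, and for point masses at every privacy level.

The main work is the lower bound. Plotkin's bound [8] limits the size of binary codes with relative distance above one half. A mechanism with a quantum advantage is a matrix-valued code beyond that threshold. We show that if it exceeds the threshold by a fixed margin, it has only $e^{O(d)}$ codewords.

To prove this, we reveal a bounded number of Gaussian vectors whose covariances depend on the input. They carry only $O(d)$ bits, so the input remains hard to guess. Once a further vector would reveal little, two Gaussian mixtures become close in Wasserstein distance. Testing the privacy constraint along their coupling gives the classical bound.

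Several ingredients have precedents. Our transport lemma is a variant of the Stein-kernel bound of Ledoux, Nourdin, and Peccati [9]. Conditioning until little more can be learned is the pinning method [10], [11]. Packings of $e^{\Omega(d^2)}$ mixed states appear in quantum identification [12]. Our mechanisms above the threshold concatenate ordinary codes with small mechanisms of the kinds used in [1] and [6].

Sections II and III describe the setting, and Section IV states the results. Section V gives the mechanisms and Section VI the converse bounds. Section VII deduces the theorems, Section VIII contains the remaining proofs, and Section IX concludes.

## II. Preliminaries

### A. Notations

Logarithms are natural and $[v]=\{1,\dots,v\}$. We write $\|\cdot\|$ for the operator norm of a matrix or the length of a vector, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The root mean square of a length or a Hilbert–Schmidt norm is denoted by $\|\cdot\|_{L^2}$. We set $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}A^\dagger B$ and $A\circ B=(AB+BA)/2$.

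The positive and negative parts of a Hermitian matrix $A$ are $A_\pm\ge0$. The circular complex Gaussian law with $\mathbb E zz^\dagger=\Sigma$ is $\mathcal N(\Sigma)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### B. Quantum local differential privacy

An $\epsilon$-QLDP mechanism of dimension $d$ is a family $T=(T_x)_{x\in[v]}$ of density matrices on $\mathbb C^d$ with $T_x\le e^\epsilon T_y$ for all $x,y$. It is classical if the $T_x$ commute. The $T_x$ have a common support, so we assume that they are positive definite.

### C. Hypothesis testing

The optimal error exponent for identifying one of finitely many states from independent copies is the smallest pairwise Chernoff information [13], where
$$\mathsf C(\rho,\sigma)=-\log\min_{0\le s\le1}\operatorname{Tr}\rho^s\sigma^{1-s}.$$

## III. Problem formulation

We use the symmetric testing problem of [1]. Fix $\eta\in(0,1]$. Under hypothesis $h\in[v]$, each datum equals $h$ with probability $\eta$ and is otherwise uniform on $[v]$. The released state and the utility are
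$$\rho_h=\eta T_h+\frac{1-\eta}{v}\sum_xT_x,\qquad S^\eta(T)=\min_{h\ne h'}\mathsf C(\rho_h,\rho_{h'}).$$
Let $S^\eta_{\rm C}(v,\epsilon)$ and $S^\eta_{\rm Q}(v,\epsilon)$ be the suprema over classical and over all $\epsilon$-QLDP mechanisms, in any dimension. Let $S^\eta_{\rm Q}(v,\epsilon;d)$ be the supremum in dimension at most $d$.

For fixed $v$ and $\eta$, Yoshida [6, Thm. 3.3] proved that, as $\epsilon\to0$,
$$S^\eta_{\rm C}=\frac{c_v\eta^2\epsilon^2}{16}+o(\epsilon^2),\qquad S^\eta_{\rm Q}=\frac{\eta^2\epsilon^2}{8}+o(\epsilon^2),\qquad c_v=\frac{4\lfloor v/2\rfloor\lceil v/2\rceil}{v(v-1)}.\tag{1}$$
Here $c_v>1$ and $c_v\to1$. We define
$$R^\eta(v,d)=\limsup_{\epsilon\to0}\frac{S^\eta_{\rm Q}(v,\epsilon;d)}{S^\eta_{\rm C}(v,\epsilon)},\qquad d^\eta(v,r)=\min\{d:R^\eta(v,d)\ge r\}.$$

For fixed $\epsilon$, put $\kappa=e^{\epsilon/2}$. By [1, Sec. VI],
$$e^{-S^1_{\rm C}(v,\epsilon)}=1-\frac{(\kappa-1)^2}{v-1}\max_{k\in\{0,\dots,v\}}\frac{k(v-k)}{k\kappa^2+v-k}.$$
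The optimal $k/v$ tends to $1/(1+\kappa)$, which gives
$$E_{\rm C}(\epsilon):=\lim_{v\to\infty}S^1_{\rm C}(v,\epsilon)=2\log\cosh(\epsilon/4).$$
The limit $E_{\rm Q}(\epsilon):=\lim_{v\to\infty}S^1_{\rm Q}(v,\epsilon)$ exists because the sequence is nonincreasing.

## IV. Summary of main results

**Theorem 1 (high privacy).** There are absolute constants $C,c>0$ such that, for all $v,d\ge2$ and $\eta\in(0,1]$,
$$R^\eta(v,d)\le1+Cv^{-c/d}-\frac c{d^2}.\tag{2}$$
For fixed $r$, as $v\to\infty$,
$$d^\eta(v,r)=\begin{cases}\Theta(\sqrt{\log v})&\text{if }0<r<1,\\ \Theta(\log v)&\text{if }1<r<2,\end{cases}$$
with constants depending only on $r$. For all large $v$,
$$d^\eta(v,1)\ge\frac{c\log v}{\log\log v}\qquad\text{and}\qquad R^\eta(v,\lfloor14\log v\rfloor)>1.$$

By (1), no dimension achieves $r\ge2$.

**Theorem 2 (every privacy level).** Fix $\epsilon>0$. Then $E_{\rm C}(\epsilon)<E_{\rm Q}(\epsilon)$. For fixed $E$, as $v\to\infty$, the least dimension of an $\epsilon$-QLDP mechanism with $S^1(T)\ge E$ is
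$$\begin{cases}\Theta(\sqrt{\log v})&\text{if }0<E<E_{\rm C}(\epsilon),\\ \Theta(\log v)&\text{if }E_{\rm C}(\epsilon)<E<E_{\rm Q}(\epsilon),\end{cases}$$
with constants depending on $\epsilon$ and $E$.

*Remark 1.* A protocol of [7] with one qubit pair, one bit, and shared randomness taking $n$ values induces a QLDP mechanism of dimension $4n$. By Theorem 1, a fixed-factor high-privacy advantage in symmetric testing requires $n=\Omega(\log v)$. Asymmetric testing has no such dimension barrier, since [7, Thm. 4] gives an advantage there for every $v\ge3$ without shared randomness.

## V. Proposed QLDP mechanisms

### A. Below the classical PUT

We replace the pure states of [1] by random projections whose rank is proportional to the dimension.

**Proposition 3.** Fix $r<1$. For large $v$, some $d=O(\sqrt{\log v})$ has $R^\eta(v,d)\ge r$ for all $\eta$. Likewise, for fixed $\epsilon$ and $E<E_{\rm C}(\epsilon)$, some $\epsilon$-QLDP mechanism of dimension $O(\sqrt{\log v})$ has $S^1(T)\ge E$.

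### B. Above the classical PUT

Here the provider encodes its input as a word of length $O(\log v)$. It releases a random position, together with a small quantum state for the letter at that position.

**Proposition 4.** The following hold for all sufficiently large $v$.

(a) For fixed $r<2$, some $d=O(\log v)$ has $R^\eta(v,d)\ge r$ for all $\eta$. Also, $R^\eta(v,\lfloor14\log v\rfloor)>1$.

(b) Fix finitely many positive definite matrices $G_a$ with $G_a\le e^\epsilon G_b$ for all $a,b$, and fix a distribution on the index $a$. Put
$$\beta=\frac{\|\mathbb E\,G_a^{1/2}\|_2^2}{\mathbb E\operatorname{Tr}G_a}.$$
For fixed $E<-\log\beta$, some $\epsilon$-QLDP mechanism of dimension $O(\log v)$ has $S^1(T)\ge E$. For every $\epsilon>0$, there is such a family of $2\times2$ matrices with $-\log\beta>E_{\rm C}(\epsilon)$.

## VI. Quantum PUT in bounded dimension

### A. Converse bounds

For a positive definite $p$ with $\|p\|_2=1$, define a Euclidean norm on Hermitian matrices by $|A|_p=\|A\circ p\|_2$. Expanding the square gives
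$$\|Ap\|_2^2=|A|_p^2+\tfrac14\|[A,p]\|_2^2,\qquad \operatorname{Tr}ApAp\le|A|_p^2\le\|Ap\|_2^2\le2|A|_p^2.\tag{3}$$
In particular, $|A|_p\le\|A\|$. The next proposition turns a mechanism into a code for this norm.

**Proposition 5.** Let $T$ be $\epsilon$-QLDP, and put
$$p=\Big(\frac1v\sum_xT_x\Big)^{1/2},\qquad A_x=\frac{2}{e^\epsilon-1}\,p^{-1}T_xp^{-1}.$$
Then $\|A_x-A_y\|\le2$ and
$$\mathsf C(\rho_x,\rho_y)\le\frac{\eta^2e^\epsilon(e^\epsilon-1)^2}{32}\,|A_x-A_y|_p^2.$$

**Proposition 6 (matrix Plotkin bound).** Let $p$ be positive definite with $\|p\|_2=1$. If $v\ge2$ Hermitian $d\times d$ matrices satisfy $\|A_x-A_y\|\le2$ for all $x,y$, then
$$\Delta:=\frac12\min_{x\ne y}|A_x-A_y|_p^2\le1+Cv^{-c/d}-\frac c{d^2}.$$

For diagonal sign matrices and $p=I/\sqrt d$, the value $\Delta=1$ corresponds to relative Hamming distance one half.

**Proposition 7.** For $\epsilon>0$ and $E>E_{\rm C}(\epsilon)$, there is $K(\epsilon,E)$ such that every $\epsilon$-QLDP mechanism of dimension $d$ with $S^1(T)\ge E$ satisfies $\log v\le K(\epsilon,E)\,d$.

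### B. Side information and Gaussian probes

Let $x$ be uniform on $[v]$. A *label* is a finitely valued random variable $U$ jointly distributed with $x$. For a family $(a_x)$ in a Euclidean space, put
$$V(U)=\mathbb E\big|a_x-\mathbb E[a_x|U]\big|^2,\qquad P_{\rm g}(U)=\mathbb E\max_h\mathbb P(x=h|U).$$
If $y$ is a conditionally independent copy of $x$ given $U$, then
$$V(U)=\tfrac12\mathbb E|a_x-a_y|^2,\qquad\mathbb P(x=y)\le P_{\rm g}(U).\tag{4}$$

Fix $\delta\in(0,1]$. A *probe* is a random vector $w\in\mathbb C^d$ whose law given $(x,U)$ is $\mathcal N(\Sigma_{x,U})$, where $\Sigma_{x,U}\ge\delta^2I/d$ and $\operatorname{Tr}\Sigma_{x,U}\le4$. The most that one probe can reveal is
$$\xi(U)=\sup_w\mathbb E\big|\mathbb E[a_x|U,w]-\mathbb E[a_x|U]\big|^2.$$

**Lemma 8.** Let $N\ge1$, and suppose that $\delta:=2v^{-1/(6Nd)}\le1$. There are successively finer labels $U_0,\dots,U_N$, with $U_0$ constant, such that $P_{\rm g}(U_n)\le5N\delta$ for all $n$, and
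$$V(U_n)-V(U_{n+1})\ge\xi(U_n)/2\qquad(n<N).$$

*Proof.* Choose a nearly optimal probe for $U_n$, and append to $U_n$ its cell in a finite partition of $\mathbb C^d$. By martingale convergence, a fine enough partition gives the stated decrease.

Each probe leaves the ball $\|w\|^2\le1/\delta$ with probability at most $4\delta$. Its conditional density is at most $(d/(\pi\delta^2))^d$, and the ball has volume $\pi^d\delta^{-d}/d!$. The product of these two numbers is at most $(e/\delta^3)^d$.

Consider the probability, given $x$, of observing a specified sequence of cells with every probe inside the ball. The density bound gives an upper bound independent of $x$. These bounds sum over all sequences to at most $(e/\delta^3)^{Nd}\le\sqrt v$. Hence
$$P_{\rm g}(U_n)\le P_{\rm g}(U_N)\le4N\delta+v^{-1/2}\le5N\delta.\qquad\blacksquare$$

For a covariance $\Sigma$ depending on $(x,U)$, let $\nu_u(\Sigma)=\sum_h\mathbb P(x=h|U=u)\,\mathcal N(\Sigma_{h,u})$. Define
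$$\mathcal W(\Sigma,\Sigma')^2=\mathbb E\,W_2^2\big(\nu_U(\Sigma),\nu_U(\Sigma')\big),$$
where $W_2$ is the quadratic Wasserstein distance. Then $\mathcal W$ satisfies the triangle inequality. Adding an independent Gaussian vector shows that $\mathcal W(\Sigma,\Sigma+LL^\dagger)\le\|L\|_{L^2}$.

**Lemma 9.** Let $\Sigma^0,\Sigma^1\ge0$ and $K$ depend on $(x,U)$, and let $q$ depend only on $U$. Suppose that $\operatorname{Tr}\Sigma^i\le3$, $\Sigma^1\ge qq^\dagger$, and $\Sigma^1-\Sigma^0=Kq^\dagger+qK^\dagger$. Then
$$\mathcal W(\Sigma^0,\Sigma^1)\le2\sup_w\big\|\mathbb E[K|U,w]\big\|_{L^2}+2\delta,$$
where the supremum is over probes.

*Proof.* Put $\widetilde\Sigma^s=(1-s)\Sigma^0+s\Sigma^1+\delta^2I/d$. The added multiple of $I$ costs at most $\delta$ at each endpoint.

Let $w_s$ be the probe with covariance $\widetilde\Sigma^s-sqq^\dagger$. Let $g\sim\mathcal N(I)$ be independent of everything else. Then $z_s=w_s+\sqrt s\,qg$ has covariance $\widetilde\Sigma^s$ given $(x,U)$, and $z_s+hs^{-1/2}Kg$ has covariance $\widetilde\Sigma^{s+h}+O(h^2)$. For smooth compactly supported $f$ and $0<s<1$, it follows that
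$$\frac{d}{ds}\mathbb E[f(z_s)|U]=s^{-1/2}\,\mathbb E\big[\langle\nabla f(z_s),Kg\rangle\,\big|\,U\big].$$
Since $z_s$ is a function of $(U,w_s,g)$, we may replace $K$ by $\widehat K_s=\mathbb E[K|U,w_s]$. Given $U$, the law of $z_s$ therefore solves the continuity equation with velocity $s^{-1/2}\mathbb E[\widehat K_sg|U,z_s]$.

For a weakly continuous solution with finite second moments, the $W_2$ distance between the endpoints is at most the time integral of the $L^2$ norm of the velocity [14, Thm. 8.3.1]. Jensen's and Minkowski's inequalities now give
$$\mathcal W(\widetilde\Sigma^0,\widetilde\Sigma^1)\le\int_0^1s^{-1/2}\|\widehat K_s\|_{L^2}\,ds.\qquad\blacksquare$$

We also use a simpler refinement. Let $\lambda(U)$ be the expected largest eigenvalue of the covariance of $a_x$ given $U$.

**Lemma 10.** If $(a_x)$ has diameter at most $2$ and $k\ge1$ is an integer, then $U$ has a refinement $U'$ with
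$$P_{\rm g}(U')\le kP_{\rm g}(U),\qquad V(U')\le V(U)-\lambda(U)+k^{-2}.$$

*Proof.* Given $U$, the coordinate of $a_x$ along a top eigenvector lies in an interval of length $2$. Cut this interval into $k$ equal parts and reveal the part that contains the coordinate. Its remaining variance is at most $k^{-2}$, and the expected variance in the other directions does not increase. ∎

The last lemma handles the minimization over $s$ in the Chernoff information. For a mechanism $T$, write
$$Q_x=T_x^{1/2},\qquad\beta(U)=\mathbb E\big\|\mathbb E[Q_x|U]\big\|_2^2.$$

**Lemma 11.** For every $\epsilon$-QLDP mechanism $T$, label $U$, and integer $k\ge1$,
$$\beta(U)\le e^{-S^1(T)}+3\epsilon/k+k^{k^2}P_{\rm g}(U).$$

*Proof.* The function $\chi_{xy}(s)=\operatorname{Tr}T_x^sT_y^{1-s}$ is convex, so
$$\min_{0\le s\le1}\chi_{xy}(s)\ge\langle Q_x,Q_y\rangle-\tfrac12|\chi_{xy}'(1/2)|.\tag{5}$$
Put $\Lambda_x=(\log T_x-\log T_1)\circ Q_x$. Operator monotonicity of the logarithm gives $\|\Lambda_x\|_2\le\epsilon$. Hence $a_x=(Q_x,\Lambda_x/\epsilon)/\sqrt2$ has norm at most one. With the skew isometry $\Omega(A,B)=(B,-A)$,
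$$\chi_{xy}'(1/2)=\langle\Lambda_x,Q_y\rangle-\langle\Lambda_y,Q_x\rangle=2\epsilon\langle\Omega a_x,a_y\rangle.$$

Apply Lemma 10 to $(a_x)$ a total of $k^2$ times. Since $0\le V\le1$, one of the labels $U'$ encountered has $\lambda(U')\le2/k^2$ and $P_{\rm g}(U')\le k^{k^2}P_{\rm g}(U)$.

Let $x,y$ be conditionally independent copies given $U'$, and put $\bar a=\mathbb E[a_x|U']$. Then
$$\langle\Omega a_x,a_y\rangle=\langle\Omega a_x,a_y-\bar a\rangle+\langle\Omega(a_x-\bar a),\bar a\rangle.$$
Each term on the right has second moment at most $\lambda(U')$. The expectation of the right side of (5) is therefore at least $\beta(U')-3\epsilon/k\ge\beta(U)-3\epsilon/k$. The expectation of the left side is at most $e^{-S^1(T)}+\mathbb P(x=y)$. Now use (4). ∎

## VII. Proofs of the main theorems

*Proof of Theorem 1.* Propositions 5 and 6, together with (1), give (2).

If $R^\eta(v,d)\ge r>1$, then (2) gives $d\ge c\log v/\log(C/(r-1))$. If $R^\eta(v,d)\ge1$, it gives $v^{c/d}\le Cd^2$, and hence $d\ge c\log v/\log\log v$ for large $v$.

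If $R^\eta(v,d)\ge r>0$, then Proposition 5 at a small enough $\epsilon$ gives $v$ points at mutual distance at least $\sqrt r$. They lie in a Euclidean ball of radius $2$ and dimension at most $d^2$. Comparing volumes gives $v\le(1+4/\sqrt r)^{d^2}$.

The achievability statements are Propositions 3 and 4(a). ∎

*Proof of Theorem 2.* Proposition 4(b) gives $E_{\rm Q}>E_{\rm C}$. For $0<E<E_{\rm C}$, the upper bound is Proposition 3. The lower bound follows from Proposition 5 and the same volume comparison.

For $E_{\rm C}<E<E_{\rm Q}$, the lower bound is Proposition 7. For the upper bound, fix $E'\in(E,E_{\rm Q})$. For every $v_0$, some mechanism $(G_a)_{a\in[v_0]}$ has exponent at least $E'$. Lemma 11 with constant $U$ gives, for uniform $a$,
$$\|\mathbb E\,G_a^{1/2}\|_2^2\le e^{-E'}+3\epsilon/k+k^{k^2}/v_0.$$
Choose $k$ and then $v_0$ so that the right side is less than $e^{-E}$. Apply Proposition 4(b) to this fixed family. ∎

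## VIII. Proofs of Propositions

### A. Proof of Proposition 3

We first record a general construction. Let $H_x$ be traceless Hermitian $d\times d$ matrices with $\|H_x\|\le1$ and $\|H_x-H_y\|\le1$. Put $T_x=(I+(1-e^{-\epsilon})H_x)/d$. This mechanism is $\epsilon$-QLDP because
$$T_x-T_y\le(1-e^{-\epsilon})I/d\le(e^\epsilon-1)T_y.$$
For traceless Hermitian $B,B'=O(\epsilon)$, Taylor expansion gives, uniformly in $s\in[0,1]$,
$$\frac1d\operatorname{Tr}(I+B)^s(I+B')^{1-s}=1-\frac{s(1-s)}{2d}\|B-B'\|_2^2+O(\epsilon^3).$$
Applying this to $\rho_x,\rho_y$ and using (1), we obtain
$$R^\eta(v,d)\ge\frac{2}{c_vd}\min_{x\ne y}\|H_x-H_y\|_2^2.\tag{6}$$

Fix $\phi\in(0,1)$ and $\gamma>0$. Let $P_1,\dots,P_v$ be independent uniformly random projections of rank $k=\lfloor\phi d\rfloor$. A function on the unitary group that is $L$-Lipschitz in $\|\cdot\|_2$ exceeds its Haar mean by $t$ with probability at most $e^{-(d-2)t^2/(24L^2)}$ [15, Thm. 5.17].

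For a fixed rank-$k$ projection $P$, the function $W\mapsto\operatorname{Tr}PWPW^\dagger$ is $2\sqrt d$-Lipschitz and has mean $k^2/d$. A union bound thus gives a choice with
$$\operatorname{Tr}P_xP_y\le(\phi^2+\gamma)d\qquad(x\ne y),$$
once $d$ is a large enough constant multiple of $\sqrt{\log v}$.

For the first claim, take $\phi=1/2$ and $H_x=P_x-kI/d$. Then (6) gives $R^\eta\ge1-4\gamma-o(1)$.

For the second claim, take $\phi=1/(1+\kappa)$ and the $\epsilon$-QLDP mechanism $T_x\propto I+(\kappa^2-1)P_x$. Then
$$\operatorname{Tr}T_x^{1/2}T_y^{1/2}=1-\frac{(\kappa-1)^2(k-\operatorname{Tr}P_xP_y)}{d+(\kappa^2-1)k}\le e^{-E_{\rm C}}+\kappa\gamma+o(1).$$
In both cases, choose $\gamma$ small. ∎

### B. Proof of Proposition 4

Fix a distribution on $m$ letters, a function $f$ of two letters, and $\gamma>0$. There are $v$ words $(a_i(x))_{i\le n}$ of length $n=O(\log v)$ with the following properties. They have a common empirical distribution, within $\gamma$ of the given one, and
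$$\frac1n\sum_if(a_i(x),a_i(y))\le\mathbb Ef(a,b)+\gamma\qquad(x\ne y),$$
where $a,b$ are independent letters. To see this, draw $v(n+1)^m$ independent words, apply Hoeffding's inequality and a union bound, and keep $v$ words of the most frequent type.

(a) Take pairwise anticommuting traceless Hermitian unitaries $\Gamma_1,\dots,\Gamma_m$, which exist in dimension $2^{\lceil m/2\rceil}$. Use uniform letters and $f(a,b)=\mathbf 1[a=b]$, and put $H_x=\bigoplus_i\Gamma_{a_i(x)}/\sqrt2$. Since $(\Gamma_a-\Gamma_b)^2=2I$ for $a\ne b$, (6) gives
$$R^\eta\ge2(1-1/m-\gamma)/c_v.$$
This exceeds $r$ for suitable fixed $m,\gamma$ and large $v$.

For the explicit constant, let $\psi_1,\dots,\psi_4$ be the qubit SIC projections, so that $\sum_a\psi_a=2I$ and $\operatorname{Tr}\psi_a\psi_b=1/3$ for $a\ne b$. Use the blocks $\sqrt{3/2}\,(\psi_a-I/2)$. The difference of any two distinct blocks has square $I$.

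By (6), it suffices to have a quaternary code whose relative distance is a constant greater than $1/2$. The Gilbert–Varshamov bound supplies such codes at every rate below $\frac12\log(4/3)$ nats per letter. The dimension is $2n$, and $4/\log(4/3)<14$.

(b) Take $f(a,b)=\operatorname{Tr}G_a^{1/2}G_b^{1/2}$ and $T_x\propto\bigoplus_iG_{a_i(x)}$. The words have a common type, so the normalization does not depend on $x$. Hence $T$ is $\epsilon$-QLDP, and $\operatorname{Tr}T_x^{1/2}T_y^{1/2}\le\beta+O(\gamma)$ for $x\ne y$. This proves the first assertion.

For the second, put $\phi=1/(1+\kappa)$. Give probability $1-2\phi$ to $G_0=I$, and probability $\phi/2$ to each of
$$G_a=\kappa^2\psi_a+u^2(I-\psi_a),\qquad a\in[4].$$
The constraints involving $G_0$ hold for $1/\kappa\le u\le1$. At $u=1$, for $a,b\in[4]$,
$$\kappa^2G_b-G_a=(\kappa^2-1)(\kappa^2\psi_b+I-\psi_a).$$
This is positive definite because $\operatorname{Tr}\psi_a\psi_b>0$. All constraints therefore hold for $u$ slightly below $1$. Finally,
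$$\beta=\frac{(1-2\phi+\phi\kappa+\phi u)^2}{1-2\phi+\phi\kappa^2+\phi u^2}.$$
At $u=1$, this equals $4\kappa/(1+\kappa)^2=e^{-E_{\rm C}}$, and its logarithmic derivative is $\phi(\kappa-1)/\kappa>0$. Decreasing $u$ slightly proves the assertion. ∎

### C. Proof of Proposition 5

We have $T_x-T_y\le(1-e^{-\epsilon})T_x\le(e^\epsilon-1)p^2$, which gives $\|A_x-A_y\|\le2$.

Let $\rho,\sigma$ be mixtures of the $T_x$, and put $B=\sigma-\rho$. Write $D$ for the relative entropy. In an eigenbasis of $\theta=\rho+tB$, for $0\le t\le1$,
$$\frac{d^2}{dt^2}D(\rho+tB\|\rho)=\sum_{i,j}|B_{ij}|^2\frac{\log\theta_i-\log\theta_j}{\theta_i-\theta_j}\le\operatorname{Tr}B\theta^{-1/2}B\theta^{-1/2}.$$
The inequality compares the logarithmic and geometric means, with the quotient read as $1/\theta_i$ when $\theta_i=\theta_j$. Since $\theta\ge e^{-\epsilon}p^2$, we have $\theta^{-1/2}\le e^{\epsilon/2}p^{-1}$. Integrating twice gives
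$$D(\sigma\|\rho)\le\tfrac12e^\epsilon\operatorname{Tr}Bp^{-1}Bp^{-1}.$$

Now take $\sigma=s\rho_x+(1-s)\rho_y$. The Golden–Thompson inequality and the Gibbs variational principle give
$$-\log\operatorname{Tr}\rho_x^s\rho_y^{1-s}\le sD(\sigma\|\rho_x)+(1-s)D(\sigma\|\rho_y)\le\frac{s(1-s)e^\epsilon}{2}\operatorname{Tr}\big[((\rho_x-\rho_y)p^{-1})^2\big].$$
Substitute $\rho_x-\rho_y=\frac12\eta(e^\epsilon-1)\,p(A_x-A_y)p$, and use $s(1-s)\le1/4$ and (3). ∎

### D. Proof of Proposition 6

In this subsection, $V$ and $\xi$ refer to the family $(A_x)$ in the norm $|\cdot|_p$. Let $V_0$ be its unconditional variance. We use the following lemma, proved at the end of the subsection.

**Lemma 12.** There is an absolute constant $C_1\ge1$ such that, for every label $U$ and every $\delta\in(0,1]$,
$$V_0-1\le C_1\big[(1-V(U))_++\xi(U)+\delta^2\big].$$

Put $N=\lceil4C_1\rceil$ and $\delta=2v^{-1/(6Nd)}$. Since $\Delta\le2$, the proposition holds with suitable constants if $\delta>1$ or $\Delta<1/2$. Assume that neither is the case.

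Take the labels of Lemma 8, and put $u=(1-\Delta)_++10N\delta$. By (4),
$$V(U_n)\ge\Delta(1-5N\delta)\ge1-u\qquad(0\le n\le N).$$
The decreases of $V$ sum to at most $V_0-1+u$. Hence some $n<N$ has $\xi(U_n)\le2(V_0-1+u)/N$. Lemma 12 for this label gives
$$V_0-1\le C_1u+\tfrac12(V_0-1+u)+C_1\delta^2,$$
and therefore $V_0-1\le Cu$.

Next apply Lemma 10 to the constant label with $k=4d$. The space has dimension $d^2$, and $V_0\ge\Delta(1-1/v)\ge1/4$, so $\lambda\ge1/(4d^2)$. By (4),
$$\Delta(1-4d/v)\le V_0-\frac1{8d^2}.$$
Since $\delta\le1$, we have $v\ge2^{6d}$, and thus $8d/v\le v^{-1/2}\le\delta$. Combining these estimates gives an absolute constant $C_2$ with
$$\Delta-1+\frac1{8d^2}\le C_2\big[(1-\Delta)_++\delta\big].$$
If $\Delta\ge1$, this is the claim. If $\Delta<1$, move $C_2(1-\Delta)$ to the left side and divide by $1+C_2$. ∎

*Proof of Lemma 12.* Write $V=V(U)$, $\xi=\xi(U)$, and $\alpha=(\xi+\delta^2)^{1/2}$. Define
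$$\omega=p^2,\qquad M=\mathbb E[A_x|U],\qquad X=A_x-M,\qquad J=X\circ\omega.$$
Let $P_+$ be the spectral projection of $J$ for $[0,\infty)$, and put
$$P_-=I-P_+,\qquad Y=P_+-P_-,\qquad F=X-Y.$$
Then $\|X\|\le2$ and $\|F\|\le3$. Let
$$b^2=\mathbb E\Big[\|Fp\|_2^2+\tfrac14\|[X,p]\|_2^2\Big].$$

*1) Test vectors.* Let $z^\pm$ have law $\mathcal N(J_\pm)$ given $(x,U)$, and put $\tau_\pm=\mathbb E\langle z^\pm,(\pm X-I)z^\pm\rangle$. Using $\|Yp\|_2=1$ and (3),
$$\tau_++\tau_-=\mathbb E\operatorname{Tr}J(X-Y)=\mathbb E\big[\|Xp\|_2^2-\langle Xp,Yp\rangle\big]=\tfrac12(V-1+b^2).\tag{7}$$

We have $J_\pm=\pm P_\pm JP_\pm=P_\pm(\omega\pm F\circ\omega)P_\pm$. With $L_\pm=\pm P_\pm Fp/2$, this becomes
$$J_\pm+L_\pm L_\pm^\dagger=(P_\pm p+L_\pm)(P_\pm p+L_\pm)^\dagger.$$
First add an independent vector of covariance $L_\pm L_\pm^\dagger$ to $z^\pm$. Then compare $(P_\pm p+L_\pm)g$ with $pP_\pm g$, for $g\sim\mathcal N(I)$. For each $(x,U)$, this gives
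$$W_2\big(\mathcal N(J_\pm),\mathcal N(pP_\pm p)\big)\le2\|L_\pm\|_2+\|[P_\pm,p]\|_2\le2\|Fp\|_2+\tfrac12\|[X,p]\|_2.\tag{8}$$
The right side has root mean square at most $3b$.

Since $Yz^\pm=\pm z^\pm$, we have $(\pm X-I)z^\pm=\pm Fz^\pm$. The coupling in (8) then gives
$$\|(\pm X-I)z^\pm\|_{L^2}\le\|FpP_\pm\|_{L^2}+3\cdot3b\le10b.\tag{9}$$
Consequently, any random vector $\zeta$ with $\|\zeta-z^\pm\|_{L^2}\le\theta$ satisfies
$$\mathbb E\langle\zeta,(\pm X-I)\zeta\rangle\ge\tau_\pm-20b\theta-3\theta^2.\tag{10}$$

*2) Transport estimates.* For $0<t\le1$, put
$$\Sigma_\pm=(1-t^2)J_\pm+t^2\omega/2,\qquad q=tp/\sqrt2.$$
These covariances have trace at most $2$, and $\Sigma_\pm\ge qq^\dagger$.

Represent $z^\pm$ as $\sqrt{1-t^2}\,z_1+tz_2$, with independent copies $z_1,z_2$ given $(x,U)$. Applying (8) to $z_2$ alone gives
$$\mathcal W\big(J_\pm,(1-t^2)J_\pm+t^2pP_\pm p\big)\le3tb.$$
Passing from the latter covariance to $\Sigma_\pm$ adds $\mp t^2pYp/2$. Thus Lemma 9 applies with $K=\mp tpY/(2\sqrt2)$. By (3) and $Y=X-F$, every probe satisfies $\|\mathbb E[pY|U,w]\|_{L^2}\le\sqrt{2\xi}+b$. Therefore
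$$\mathcal W(J_\pm,\Sigma_\pm)\le4tb+3\alpha.\tag{11}$$

Also, $\Sigma_+-\Sigma_-=(1-t^2)X\circ\omega$. Lemma 9 with $K=(1-t^2)Xp/(\sqrt2\,t)$ gives $\mathcal W(\Sigma_-,\Sigma_+)\le4\alpha/t$. Hence
$$\theta:=\mathcal W(J_+,J_-)\le8tb+10\alpha/t.$$

*3) Inputs with the same label.* Given $U$, couple $z^+$ and $z^-$ optimally. Draw their inputs, now called $x$ and $y$, from the respective conditional laws. Pointwise,
$$(X_x-I)+(-X_y-I)=A_x-A_y-2I\le0.$$
Evaluating at $\zeta=z^-$ and using (10) gives $\tau_++\tau_-\le20b\theta+3\theta^2$. For $t=10^{-3}$, the right side is at most $b^2/4+C\alpha^2$. By (7),
$$V-1+b^2/2\le C\alpha^2.\tag{12}$$

*4) Inputs with independent labels.* At $t=1$, we have $\Sigma_\pm=\omega/2$. By (11), we can couple $(U,x,z^+)$ with a vector $\zeta\sim\mathcal N(\omega/2)$, independent of $U$, so that
$$\|\zeta-z^+\|_{L^2}\le\theta_1:=4b+3\alpha.$$
Couple a second copy $(U',y,z^-)$ with the same $\zeta$ in the same way, conditionally independently given $\zeta$. Then $U,U',\zeta$ are mutually independent. Write $M',X'$ for the second copy, and put
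$$Z=2I-A_x+A_y=(I-X)+(I+X')-(M-M').$$

We have $0\le Z\le4I$. Independence gives $\mathbb E\langle\zeta,(M-M')\zeta\rangle=0$. By (7) and (10),
$$\mathbb E\|Z\zeta\|^2\le4\,\mathbb E\langle\zeta,Z\zeta\rangle\le2(1-V)+C(b^2+\alpha^2).$$
By (9), both $(I-X)\zeta$ and $(I+X')\zeta$ have $L^2$ norm at most $10b+3\theta_1$. The law of total variance and (3) now give
$$V_0-V=\tfrac12\mathbb E|M-M'|_p^2\le\mathbb E\|(M-M')\zeta\|^2\le C\big[(1-V)_++b^2+\alpha^2\big].$$
Finally, (12) gives $b^2\le2(1-V)_++C\alpha^2$ and $V-1\le C\alpha^2$. Adding the bounds on $V_0-V$ and $V-1$ proves the lemma. ∎

### E. Proof of Proposition 7

Here $V$ and $\xi$ refer to the unit vectors $Q_x=T_x^{1/2}$ in the Hilbert–Schmidt norm. Thus $V(U)=1-\beta(U)$ and $\xi(U)\le1$. We first show that, for every label and every $\delta\in(0,1]$,
$$V(U)\le\tanh^2(\epsilon/4)+C\big(\xi(U)^{1/4}+\delta\big).\tag{13}$$

Put $m=\mathbb E[Q_x|U]$ and $X=Q_x-m$, and define
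$$\Sigma_\pm=m^{1/2}X_\pm m^{1/2},\qquad B_x=m^{-1/2}Q_xm^{-1/2}.$$
Then $\operatorname{Tr}\Sigma_\pm\le\|X\|_2\|m\|_2\le2$. Operator monotonicity of the square root gives $0\le B_x\le\kappa B_y$. Averaging over $y$ given $U$ gives $B_x\le\kappa I$.

In an eigenbasis of $m$, let
$$K_{ij}=\frac{\sqrt{m_im_j}}{m_i+m_j}X_{ij}.$$
Then $\Sigma_+-\Sigma_-=Km+mK$. The linear map $X\mapsto K$ depends only on $U$ and has norm at most $1/2$. For $0<t\le1$, apply Lemma 9 to $\Sigma_\pm+t^2m^2$, with $q=tm$ and with $K/t$ in place of $K$. This gives
$$\theta:=\mathcal W(\Sigma_+,\Sigma_-)\le\inf_{0<t\le1}\big(2t+\sqrt\xi/t+2\delta\big)\le3\xi^{1/4}+2\delta.$$

Given $U$, couple the two Gaussian mixtures optimally. Call the vectors $z^+,z^-$ and their inputs $x,y$. Then
$$\begin{aligned}\tau:=\mathbb E\langle X_+-\kappa X_-,Q_x\rangle&=\mathbb E\langle z^+,B_xz^+\rangle-\kappa\,\mathbb E\langle z^-,B_yz^-\rangle\\&\le\mathbb E\langle z^+,B_xz^+\rangle-\mathbb E\langle z^-,B_xz^-\rangle\le3\kappa\theta.\end{aligned}$$

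Since $\mathbb E[X_+|U]=\mathbb E[X_-|U]$, we also have
$$\tau=\mathbb E\big[\|X_+\|_2^2+\kappa\|X_-\|_2^2-(\kappa-1)\langle X_+,m\rangle\big].$$
Expanding the square below and using $\mathbb E\|m\|_2^2=1-V$ yields
$$(1+\kappa)\tau=\frac{(1+\kappa)^2V-(\kappa-1)^2}{4}+\mathbb E\Big\|X_++\kappa X_--\frac{\kappa-1}{2}m\Big\|_2^2.$$
The last term is nonnegative, and $(\kappa-1)/(\kappa+1)=\tanh(\epsilon/4)$. Hence $V\le\tanh^2(\epsilon/4)+12\theta$, which proves (13).

Now fix integers $N,k\ge1$, and suppose that $\delta=2v^{-1/(6Nd)}\le1$. One of the labels of Lemma 8 has $\xi\le2/N$. Apply (13) and Lemma 11 to that label. Since $1-\tanh^2(\epsilon/4)=e^{-E_{\rm C}}$,
$$e^{-S^1(T)}\ge e^{-E_{\rm C}}-CN^{-1/4}-3\epsilon/k-(C+5Nk^{k^2})\delta.$$
Choose $N,k$, depending only on $\epsilon$ and $E$, so that
$$CN^{-1/4}+3\epsilon/k<\tfrac12\big(e^{-E_{\rm C}}-e^{-E}\big).$$
If $S^1(T)\ge E$, then $2v^{-1/(6Nd)}$ is bounded below by a positive constant depending only on $\epsilon$ and $E$. This gives $\log v\le K(\epsilon,E)\,d$. ∎

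## IX. Conclusion & Discussions

For symmetric testing, the classical PUT is the point at which the required quantum dimension changes from order $\sqrt{\log v}$ to order $\log v$. We proved this for smoothed point masses in the high-privacy limit, and for point masses at every privacy level. In particular, the dimension $\lceil\sqrt v\rceil$ used in [1] can be replaced by $O(\log v)$ while gaining a fixed-factor advantage on large alphabets, and no smaller order is possible.

Two questions remain. At the threshold $r=1$, our bounds differ by a factor of order $\log\log v$. The loss comes from the precision $\delta$ of the probes, which must be polynomially small in $d$ to detect the negative term in (2). Also, for fixed $\epsilon$ and $\eta<1$, we have not proved that the transition occurs at the classical PUT.
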